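# On a phase transition of likelihood ratios for self-normalized large deviations in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi showed that shifting a sample of size $n$ by $d/n$ asymptotically multiplies the far tail probability of Student's statistic by $e^{d/z_0}$, where $z_0$ maximizes $zf(z)$ and $f$ is the noise density. We ask what becomes of $z_0$ when each observation has $p\to\infty$ iid symmetric coordinates and Hotelling's statistic is used. There is a critical value $\gamma_c<1$ of $\lim p/n$, determined by a variational problem that extends the maximization of $zf(z)$. Above $\gamma_c$, the ratio has the same limit as for normal noise, for shifts in every direction. Below $\gamma_c$, the limit depends on $f$, and the statistic, although affine invariant, responds to much smaller sparse shifts. The smallest shift of $k=o(p)$ coordinates that permits control of the positive false discovery rate has order $\sqrt{p/k}/n$ in the first case and $\log(p/k)/n$ in the second. Both cases occur whenever the noise has negative excess kurtosis.

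## 1. Introduction

### 1.1. Background

Let $X$ be an $n\times p$ matrix, $p<n$, whose entries are iid with density $f$. Regard its rows $X_1,\dots,X_n$ as a sample, with mean $\bar X$ and covariance matrix $S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^T$. If every row is shifted by $u\in\mathbb R^p$, Hotelling's statistic becomes
$$T^2(u)=n(\bar X+u)^TS^{-1}(\bar X+u).$$
We study the ratio
$$R_n(u)=\frac{P(T^2(u)\ge na_n^2)}{P(T^2(0)\ge na_n^2)},\qquad a_n\to\infty .$$

This ratio governs the error rate of multiple testing. Suppose that many such samples are observed, each after its own unknown invertible linear transformation, and that each is shifted by $u$ with probability $\pi_1$. Rejecting when $T^2\ge na_n^2$ has positive false discovery rate (pFDR) equal to $(1-\pi_1)/(1-\pi_1+\pi_1R_n(u))$ [13]. Hence pFDR $\le\alpha$ exactly when
$$R_n(u)\ge Q:=(1/\pi_1-1)(1/\alpha-1). \tag{1.1}$$

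For $p=1$ and the one-sided test, Chi [3] proved that the ratio at $u=d/n$ tends to $e^{d/z_0}$, where $z_0$ is the unique maximizer of $zf(z)$. His assumptions include smoothness of $\log f$ and $a_n^4=o(n/\log n)$. In [4] he treated $F$ tests with a growing number of parameters under normal noise, for which the densities are explicit.

Other work concerns the null distribution. Large deviations were obtained by Shao [12] for $p=1$ and by Dembo and Shao [6] for fixed $p$. See [9] for sharp moderate deviations and [14] for far tails of $t$ statistics at fixed $n$. When $p$ is proportional to $n$, the typical fluctuations of $T^2$ are those of normal theory under weak assumptions [11, 8]. One might therefore expect a large dimension to erase $z_0$ along with every other feature of $f$. We know of no earlier work on whether it does. The answer turns out to depend on $p/n$.

### 1.2. Main results

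We assume the following throughout.

1. $f$ is even, has variance 1, and $\int e^{c|x|}f(x)\,dx<\infty$ for some $c>0$.
2. $h=\log f$ is twice continuously differentiable, and $|h''|\le L$ for some $L\ge1$.

Let $\xi_1,\xi_2,\dots$ be iid with density $f$, and let $G$ be an independent standard normal variable, with density $\phi$. A *profile* is a pair $(w,\tau)$ with $w_1\ge w_2\ge\dots\ge0$ and $\tau\ge0$, whose *size* $(|w|^2+\tau^2)^{1/2}$ is positive and finite. Put
$$g(w,\tau)=\text{the density at }1\text{ of }\ \sum_jw_j\xi_j+\tau G .$$
For $w=(1/z,0,\dots)$ and $\tau=0$, this equals $zf(z)$. For $\gamma\in[0,1)$, write $\delta=1-\gamma$ and, with $0^0=1$, define
$$M(\gamma)=\sup_{(w,\tau)}\tau^\gamma g(w,\tau),\qquad M_0(\gamma)=\sup_\tau\tau^\gamma g(0,\tau)=\frac{(\delta/e)^{\delta/2}}{\sqrt{2\pi}}. \tag{1.2}$$
Let $\gamma_c=\sup\{\gamma:M(\gamma)>M_0(\gamma)\}$, with $\sup\emptyset=0$. A *maximizer* is a profile attaining $M(\gamma)$.

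**Proposition 1.1.** *Maximizers exist, and $\gamma_c<1$.*

*(a) If $\gamma>\gamma_c$, the only maximizer is $(0,\delta^{-1/2})$. If $\gamma<\gamma_c$, then $M(\gamma)>M_0(\gamma)$, and the smallest and largest values $w_-,w_+$ of $w_1$ over the maximizers satisfy $0<w_-\le w_+<\infty$.*

*(b) We have $\gamma_c>0$ if and only if $\sup g>(2\pi e)^{-1/2}$. This holds if $\max zf(z)>(2\pi e)^{-1/2}$ or if $E\xi_1^4<3$. It fails if $f$ is a scale mixture of centered normal densities.*

Let $\iota_k\in\mathbb R^p$ have its first $k$ coordinates equal to 1 and the others equal to 0. Below, $p,u,k,x$ may all depend on $n$.

**Theorem 1.1.** *Let $p\to\infty$ and $p/n\to\gamma\in[0,1)$, and let $a_n\to\infty$ at any rate.*

*(a) If $\gamma>\gamma_c$ and $\sqrt n\,|u|\to d\in[0,\infty)$, then*
$$R_n(u)\to\exp\{\delta d^2/(2\gamma)\}.$$

*(b) If $\gamma<\gamma_c$ and the maximizer $(w,\tau)$ is unique, then for every $d>0$,*
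$$R_n\big((d/n)\iota_p\big)\to e^{(\delta d\tau)^2/2}\prod_j\cosh(\delta dw_j).$$

*(c) If $\gamma<\gamma_c$, $1\le k=o(p)$, $x\ge0$ and $kx^2=O(1/n)$, then*
$$R_n(x\iota_k)\to\begin{cases}1&\text{if }\ \limsup nx/\log(p/k)<1/(\delta w_+),\\ \infty&\text{if }\ \liminf nx/\log(p/k)>1/(\delta w_-).\end{cases}$$

Let $x_*$ be the infimum of the $x>0$ for which $u=x\iota_k$ satisfies (1.1).

**Corollary 1.1.** *In the setting of Theorem 1.1, fix $Q>1$ and let $1\le k=o(p)$. If $\gamma>\gamma_c$, then*
$$x_*\sim\frac1n\sqrt{\frac{2p\log Q}{\delta k}} .$$
*If $\gamma<\gamma_c$, then*
$$\frac{1-o(1)}{\delta w_+}\le\frac{n\,x_*}{\log(p/k)}\le\frac{1+o(1)}{\delta w_-}.$$

Thus, in proportional dimension, the shift needed in a single coordinate drops from order $n^{-1/2}$ to order $(\log n)/n$ as $\gamma$ decreases through $\gamma_c$.

The logistic density is a normal scale mixture [2], so part (a) applies to it for every $\gamma>0$. For an example of the other kind, let $f$ be the standardized equal mixture of $N(\mu,1)$ and $N(-\mu,1)$, $\mu\neq 0$. Then $E\xi_1^4<3$, so $0<\gamma_c<1$. The Appendix shows that for large $\mu$ the unique maximizer at $\gamma=0$ is $w=(1/z_0,0,\dots)$, $\tau=0$. So Chi's constant survives for all $p\to\infty$ with $p=o(n)$:
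$$R_n\big((d/n)\iota_p\big)\to\cosh(d/z_0),\qquad x_*\sim z_0\log(p/k)/n. \tag{1.3}$$
We do not treat asymmetric $f$ or the critical case $\gamma=\gamma_c$.

The space of profiles and the volume factor $\tau^\gamma$ come from the work of Johnston, Kabluchko and Prochno [7] on random projections of the cube. A transition from universal to nonuniversal large deviations, caused by localization of a vector, was found for Wigner matrices by Cook, Ducatez and Guionnet [5]. Those results are on the exponential scale, while the limit of $R_n$ requires finer estimates.

Section 2 derives Theorem 1.1 and Corollary 1.1 from three lemmas, which are proved in Sections 3 and 4. Section 5 proves a determinant estimate used in both. Proposition 1.1 is proved in the Appendix.

## 2. Proof of main results

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is always large. Put $m=n-p$, $t_n=1/a_n$, and
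$$t=(\bar X^TS^{-1}\bar X)^{-1/2},\qquad \beta=t^2S^{-1}\bar X,\qquad A=\{t\le t_n\}.$$
The denominator of $R_n$ is $P(A)$. The vector $\beta$ minimizes $b^TSb$ subject to $b\cdot\bar X=1$, and the minimum is $t^2$. So $A$ says that the sample lies close to the hyperplane $\beta\cdot x=1$.

For $b\in\mathbb R^p$, let $b^\downarrow$ be the decreasing rearrangement of the $|b_j|$, padded with zeros, and let $[b]=(b^\downarrow,0)$. We say that profiles converge if each $w_j$ converges and the size converges. Thus many small coordinates of $b$ can produce a positive $\tau$ in the limit. Fix $K$ larger than the size of every maximizer.

**Lemma 2.1.** *If an open set $O$ of profiles contains all maximizers, then $P([\beta]\notin O\mid A)\le e^{-cn}$.*

Heuristically, the chance that the sample lies near $b\cdot x=1$ is proportional to $g([b])^n$, and the vectors with profile near $(w,\tau)$ occupy a volume proportional to $\tau^p$. This leads to (1.2).

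**Lemma 2.2.** *Let $|u|=O(n^{-1/2})$ and $W=m\,u\cdot\beta$. Then*
$$R_n(u)=E\big[e^{W+\zeta};\,|\beta|\le K\mid A\big]+o(1), \tag{2.1}$$
*where $|\zeta|\le\epsilon_n(1+|W|)$ for a deterministic sequence $\epsilon_n\to0$.*

Let $\Gamma$ be a standard normal vector in $\mathbb R^p$ and put $\theta=\Gamma/|\Gamma|$. Let $\Delta(b)$ be the $L^2$-Wasserstein distance between the empirical law of the numbers $\sqrt p\,|b_j|$ and the law of $|G|$.

**Lemma 2.3.** *Let $\gamma>\gamma_c$.*

*(a) Conditionally on $A$, $\Delta(\sqrt\delta\beta)\to0$ in probability.*

*(b) With $r_0=4/\sqrt\delta$, uniformly over closed convex sets $\mathcal C\ni0$,*
$$P(\beta\notin\mathcal C\mid A)\le n^CP(r_0\theta\notin\mathcal C)^{1/2}+e^{-cn}.$$

### Proof of Theorem 1.1

All probabilities involving $\beta$ are conditional on $A$. In (2.1) we have $|W|=O(\sqrt n)$, so events of probability $e^{-cn}$ can be discarded. Permuting the columns of $X$ and changing their signs preserves both $A$ and the law of $X$. Hence $\beta$ is obtained from $\beta^\downarrow$ by an independent uniform signed permutation.

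(a) Write $u=|u|v$ with $|v|=1$. Take $\Gamma$ independent of $\beta$, and apply the same signed permutation to $\Gamma^\downarrow$. The result $\Gamma'$ is standard normal. Given $\beta^\downarrow$ and $\Gamma^\downarrow$, the second moment of $v\cdot(\sqrt{\delta p}\,\beta-\Gamma')$ is
$$p^{-1}\big|\sqrt{\delta p}\,\beta^\downarrow-\Gamma^\downarrow\big|^2,$$
which tends to 0 in probability by Lemma 2.3(a). Since $m|u|/\sqrt{\delta p}\to d\sqrt{\delta/\gamma}$, $W$ converges in law to $N(0,\delta d^2/\gamma)$. As $W$ is symmetric, uniform integrability in (2.1), and hence (a), will follow from
$$E[e^{2W};|\beta|\le K]=O(1). \tag{2.2}$$

Choose $\lambda$ with $2m|u|\le\lambda\sqrt p$, and define the convex function
$$\Psi(b)=p^{-1}\sum_j\cosh(\lambda\sqrt p\,b_j).$$
Let $C_0=1+E\cosh(2\lambda r_0G)$. The variable $\cosh(2\lambda r_0G)$ has all moments, and $P(|\Gamma|<\sqrt p/2)\le e^{-cp}$. So $P(\Psi(r_0\theta)>C_0)$ decays faster than every power of $n$. By Lemma 2.3(b), so does $P(\Psi(\beta)>C_0)$.

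Applied to slabs, the same lemma gives $P(|W|>z)\le n^Ce^{-cz^2}+e^{-cn}$. Hence $E[e^{4W};|\beta|\le K]\le n^C$. By the Cauchy–Schwarz inequality, the event $\Psi(\beta)>C_0$ contributes $o(1)$ to (2.2).

On the remaining event, average over the signs and use $\cosh(v_jz)\le1+v_j^2\cosh z$. This gives
$$E[e^{2W}\mid\beta^\downarrow]\le E\Big[\prod_j\big(1+v_j^2\cosh(\lambda\sqrt p\,\beta_j)\big)\Bigm|\beta^\downarrow\Big]\le\prod_j\big(1+v_j^2\Psi(\beta)\big)\le e^{C_0}.$$
For the middle step, expand the product and apply Maclaurin's inequality: the mean product of $l$ draws without replacement from nonnegative numbers is at most the $l$th power of their mean. This proves (2.2).

(b) For $|\beta|\le K$ and any $\lambda$,
$$E[e^{\lambda W}\mid\beta^\downarrow]=\prod_j\cosh(\lambda dm\beta_j/n)\le e^{\lambda^2d^2K^2/2}.$$
So $\zeta$ can be dropped from (2.1). The function
$$e^{a^2\tau^2/2}\prod_j\cosh(aw_j)=e^{a^2(|w|^2+\tau^2)/2}\prod_je^{-a^2w_j^2/2}\cosh(aw_j)$$
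is continuous in $a$ and the profile, since the factors on the right are $1+O(w_j^4)=1+O(j^{-2})$. Now apply Lemma 2.1.

(c) Put $\ell=\log(p/k)\to\infty$. In the first case, choose $\lambda>1$ and $a>w_+$ with $\lambda mxa\le(1-c)\ell$. By Lemma 2.1, we may restrict to $|\beta|\le K$ and $\|\beta\|_\infty\le a$. Maclaurin's inequality and $\cosh z\le1+z^2e^{|z|}$ give
$$E[\cosh\lambda W\mid\beta^\downarrow]\le\Big(p^{-1}\sum_j\cosh(\lambda mx\beta_j)\Big)^k\le\exp(C\ell^2e^{-c\ell})\to1 .$$
So $W\to0$ in probability, $e^{W+\zeta}$ is uniformly integrable on this event, and $R_n\to1$.

In the second case, choose $a<w_-$ with $mxa\ge(1+c)\ell$. By Lemma 2.1, we may restrict to $\|\beta\|_\infty\ge a$. Given $\beta^\downarrow$, with probability at least $k/(4p)$ the largest coordinate in absolute value is positive and among the first $k$, and the other $k-1$ have a nonnegative sum. Then $W\ge mxa$. So (2.1) gives $R_n\ge e^{c\ell/2}\to\infty$. ∎

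### Proof of Corollary 1.1

Theorem 1.1 holds for arbitrary sequences of shifts. So for $\gamma>\gamma_c$, the difference $R_n(x\iota_k)-\exp\{\delta nkx^2/(2\gamma)\}$ tends to 0 uniformly for bounded $nkx^2$. This gives the first claim. For the second, note that $x=O(\log(p/k)/n)$ implies $kx^2=O(p/n^2)$, and use part (c) in the same way. ∎

## 3. Proofs of Lemmas 2.1 and 2.2

Let $\omega_l$ be the volume of the unit ball in $\mathbb R^l$, so that $(4/l)^{l/2}\le\omega_l\le(2\pi e/l)^{l/2}$. Write $\xi=(\xi_1,\dots,\xi_p)$.

**Lemma 3.1.** *Let $\rho$ be a positive $C^1$ probability density on $\mathbb R^l$ such that $\log\rho(y)+\Lambda|y|^2/2$ is convex. Then*
$$\rho(y)\le(\Lambda/2\pi)^{l/2}\exp\{-|\nabla\log\rho(y)|^2/(2\Lambda)\}.$$
*If $V$ has density $\rho$ and $\Pi$ is an orthogonal projection of rank $j$, then $P(|\Pi V|^2\le jx)\le(e\Lambda x)^{j/2}$.*

*Proof.* Integrate the inequality
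$$\rho(y+v)\ge\rho(y)\exp\{v\cdot\nabla\log\rho(y)-\Lambda|v|^2/2\} \tag{3.1}$$
over $v$. For the second claim, apply the first to the conditional density of $\Pi V$ given $(I-\Pi)V$. ∎

**Lemma 3.2.** *Let $q$ be the density of $V=b\cdot\xi+sG$, where $|b|^2+s^2=1$. Then $\log q(x)+Lx^2/2$ is convex. Each of $q$, $q'$, $q'^2/q$ and $q''$ has $L^1$ and $L^\infty$ norms at most $C$. Moreover,*
$$q(x)\,E\big[1+|\xi|^2/p\mid V=x\big]\le C/(1+x^2). \tag{3.2}$$

*Proof.* Let $V^\perp$ be the component of $(\xi,G)$ orthogonal to $(b,s)$. Given $V^\perp$, the variable $V$ has a density $\rho$ with $|(\log\rho)''|\le L$.

Lemma 3.1 bounds $\rho$, $\rho'$, $\rho'^2/\rho$, and hence $\rho''=\rho'^2/\rho+\rho(\log\rho)''$. Integrating (3.1) over $y$ with $v=\pm1$ gives $\int\rho e^{\pm\rho'/\rho}\le e^{L/2}$, which yields the $L^1$ bounds. All these bounds pass to $q=E\rho$ by convexity. Mixtures of log-convex functions are log-convex, which gives the first claim.

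Since $\rho$ is Lipschitz, $\rho(x)^2\le C\int_{|y|\ge|x|}\rho$. Therefore $E\rho(x)^2\le CP(|V|\ge|x|)\le C(1+|x|)^{-8}$. Now (3.2) follows from $|\xi|^2\le|V^\perp|^2+V^2$ and the Cauchy–Schwarz inequality. ∎

Let $g_s(b)$ be the density at 1 of $b\cdot\xi+sG$, so that $g_0(b)=g([b])$. By Lemma 3.2 and scaling,
$$|g_s(b)-g_0(b)|\le Cs^2/|b|^3,\qquad g(w,\tau)\le Cr/(1+r^2), \tag{3.3}$$
where $r$ is the size of $(w,\tau)$.

The function $g$ is continuous. Indeed, the characteristic function of $\sum w_j\xi_j+\tau G$ is
$$e^{-r^2z^2/2}\prod_j\hat f(w_jz)e^{w_j^2z^2/2},$$
and the factors are $1+O(j^{-2})$. So convergence of profiles implies weak convergence of the laws. The densities are equi-Lipschitz, so they converge pointwise. This also extends (3.3) from finitely supported $w$ to all profiles.

The sets $\{\epsilon\le r\le1/\epsilon\}$ are compact, and $\tau^2=\inf_l(r^2-\sum_{j\le l}w_j^2)$ is upper semicontinuous. Hence the maximizers form a nonempty compact set.

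We next use the decomposition behind the classical derivation of the normal-theory law of $T^2$ [1]. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$, and let $\Pi$ project onto the space $\mathcal E$ orthogonal to $\mathbf 1$ and to all $Xv$ with $v\perp\bar X$. Almost surely $\dim\mathcal E=m$. Put
$$y=\frac{\Pi X\bar X}{\sqrt n\,|\bar X|^2},\qquad Y=X-\sqrt n\,y\bar X^T .$$
The matrix $Y$ has the same column means as $X$ and agrees with $X$ on $\bar X^\perp$. So it determines $\bar X$ and $\mathcal E$.

As $b$ ranges over $b\cdot\bar X=1$, the vector $Xb-\mathbf 1$ ranges over $\sqrt n\,y+X\bar X^\perp$ and has squared length $nb^TSb$. Hence $t=|y|$ and $Y\beta=\mathbf 1$. Since $Y$ has rank $p$, $\beta$ is a function of $Y$. Since $\beta$ is $S$-orthogonal to $\bar X^\perp$,
$$\frac{T^2(u)}n=\frac{(1+u\cdot\beta)^2}{t^2}+\kappa,\qquad\kappa=\max_{v\perp\bar X}\frac{(u\cdot v)^2}{v^TSv}\le u^TS^{-1}u. \tag{3.4}$$
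Here $\kappa$ is also a function of $Y$.

Fix successively $\bar X$, the restriction of $X$ to $\bar X^\perp$, and $(I-\Pi)X\bar X$. By Fubini's theorem, the conditional density $\rho_Y(y)$ of $y$ on $\mathcal E$ is proportional to the joint density of the entries at $Y+\sqrt n\,y\bar X^T$. Therefore
$$\|\nabla^2\log\rho_Y\|\le Ln|\bar X|^2,\qquad\omega_m\sup\rho_Y\le(C|\bar X|)^m, \tag{3.5}$$
the second bound by Lemma 3.1. Write
$$P(t\le r\mid Y)=r^mH_Y(r),\qquad H_Y(r)=\int_{|y|\le1}\rho_Y(ry)\,dy .$$

**Lemma 3.3.** *For a sufficiently large constant $K_1$, the $Y$-measurable event*
$$\mathcal G=\big\{|\bar X|\le K_1,\ \ |\nabla\log\rho_Y(0)|\le K_1^3n,\ \ \kappa\le K_1^2|u|^2\big\}$$
*satisfies $E[H_Y(r);\mathcal G^c]\le(M_0(\gamma)/4)^n$ for $0\le r\le1$. On $\mathcal G$, the function $\log H_Y$ is $Cn$-Lipschitz on $[0,1]$, and $\log H_Y(r)+Cnr^2$ is convex.*

*Proof.* For unit $v$, condition 1 gives $Ee^{cn\bar X\cdot v}\le e^{Cn}$. Using a $1/2$-net of the sphere, we get $P(|\bar X|>x)\le e^{-cnx}$ for $x\ge C$. In particular, $E|\bar X|^{2m}\le C^n$.

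Also, $n/(v^TS^{-1}v)$ is the squared distance of $Xv$ from the span of $\mathbf 1$ and $Xv^\perp$. Conditioning on the restriction of $X$ to $v^\perp$ and using Lemma 3.1 gives
$$P(v^TS^{-1}v\ge x^{-2})\le(Cx)^m,\qquad x>0. \tag{3.6}$$
By (3.5) and the Cauchy–Schwarz inequality, failure of the first or third condition in $\mathcal G$ contributes at most $C^n[e^{-cK_1n}+(C/K_1)^m]^{1/2}$.

Suppose that the first condition holds but $a=|\nabla\log\rho_Y(0)|>K_1^3n$. With $\Lambda=LK_1^2n$, Lemma 3.1 gives
$$H_Y(r)\le\omega_m(\Lambda/2\pi)^{m/2}e^{a+\Lambda/2-a^2/(2\Lambda)}\le(CK_1)^me^{-K_1^4n/(4L)} .$$
Both contributions are small enough when $K_1$ is large. The last two assertions hold for each $\log\rho_Y(ry)$ by (3.5), and they are preserved when $\rho_Y(ry)$ is integrated over $y$. ∎

To find the law of $\beta$, we use a smoothed formula of Kac–Rice type. Let $\phi_s$ be the $N(0,s^2)$ density, and put
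$$D=\det(X^TX)^{1/2},\qquad\sigma^2=\frac{t^2}{1+t^2},\qquad\hat\beta=\frac\beta{1+t^2}.$$
Least squares gives $|Xb-\mathbf 1|^2=n\sigma^2+|X(b-\hat\beta)|^2$. Hence, for $s>0$ and $\Gamma$ independent of $X$,
$$\begin{aligned}\mu_s(B)&:=\int_BE\Big[D\prod_i\phi_s(1-b\cdot X_i)\Big]db\\&=(2\pi s^2)^{-m/2}E\big[e^{-n\sigma^2/(2s^2)};\ \hat\beta+s(X^TX)^{-1/2}\Gamma\in B\big].\end{aligned} \tag{3.7}$$
As $s\to0$ with $n$ fixed, $\mu_s$ converges weakly to
$$\mu_0(B):=n^{-m/2}E[\rho_Y(0);\beta\in B].$$
To see this, condition on $Y$. The range $|y|>1$ contributes $o(1)$. On the rest, substitute $y=sy'$ and use dominated convergence, with (3.5) and $X^TX\ge Y^TY>0$.

Put $Z(s)=\mu_s(\mathbb R^p)$ and $N=(n!/m!)^{1/2}$. The following result is proved in Section 5.

**Proposition 3.1.** *For $0\le s\le1$, the measure $\mu_s$ has a density bounded by $N\bar g_s(b)^n$, where*
$$\bar g_s(b)=\min\big\{g_s(b)+C/(n|b|),\ C(|b|+s),\ C/|b|\big\}.$$
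*For each $\epsilon>0$, this density is at least $n^{-C_\epsilon}Ng_s(b)^n$ on the set where $\epsilon<|b|<1/\epsilon$ and $g_s(b)>\epsilon$.*

**Lemma 3.4.** *With $M=M(\gamma)$, we have $Z(0)=N\omega_pM^ne^{o(n)}$. If an open set $O$ contains all maximizers, then for some $s_0>0$,*
$$\mu_s([b]\notin O)\le e^{-cn}N\omega_pM^n,\qquad0\le s\le s_0 .$$

*Proof.* For small $\epsilon$ and $s_0$, Proposition 3.1 shows that the regions $|b|<\epsilon$ and $|b|>1/\epsilon$ each have mass at most $N\omega_p(M/2)^n$.

The remaining profiles outside $O$ form a compact set. For each such $(w,\tau)$, choose $g'>g(w,\tau)$ and $\tau'>\tau$ with $g'\tau'^\gamma<M$. Choose $l$ with $\tau^2+\sum_{j>l}w_j^2<\tau'^2$. On a small neighborhood of $(w,\tau)$, we have $\bar g_s\le g'$ for small $s$, by (3.3). There, deleting the $l$ largest coordinates of $b$ leaves a vector of norm at most $\tau'$. Such $b$ occupy a volume at most
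$$(2p/\epsilon)^l\omega_{p-l}\tau'^{\,p-l}=\omega_p\tau'^{\,\gamma n}e^{o(n)}.$$
A finite subcover proves the second claim. The same argument, with $s=0$, $O=\emptyset$, and any number larger than $M$ in place of $M$, gives the upper bound for $Z(0)$.

For the lower bound, take any neighborhood of a maximizer $(w,\tau)$, and put $\tau_l^2=\tau^2+\sum_{j>l}w_j^2$. For large $l$ and small $\eta$, the neighborhood contains $[b]$ whenever

- $|b_j-w_j|\le\eta$ for $j\le l$, and
- the other coordinates are bounded by $\eta$ and have Euclidean norm in $[\tau_l,\tau_l+\eta]$.

Since $p\to\infty$, this set has volume $(1-o(1))(2\eta)^l\omega_{p-l}(\tau_l+\eta)^{p-l}$. Apply the lower bound in Proposition 3.1 and the continuity of $g$. ∎

### Proof of Lemma 2.1

We have $E[H_Y(0);\beta\in B]=\omega_mn^{m/2}\mu_0(B)$. Also $\omega_mn^{m/2}\ge1$ and $N\omega_p\ge1$. Since $t_n\to0$, Lemmas 3.3 and 3.4 give
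$$P(A)=t_n^m\omega_mn^{m/2}Z(0)e^{o(n)}\ge t_n^m(M/2)^n. \tag{3.8}$$
They also give, whenever $r_n/t_n\to1$ and uniformly in $B$,
$$\frac{P\big(\{t\le r_n\}\cap(\{\beta\in B\}\cup\mathcal G^c)\big)}{P(A)}\le e^{o(n)}\frac{\mu_0(B)}{Z(0)}+e^{-cn}. \tag{3.9}$$
Take $B=\{b:[b]\notin O\}$ and apply Lemma 3.4. ∎

### Proof of Lemma 2.2

Let $A_u=\{T^2(u)\ge na_n^2\}$. By (3.6) and (3.8),
$$P(u^TS^{-1}u\ge n^{-1/2}a_n^2)\le(Cn^{-1/4}t_n)^m=o(P(A)).$$
Off this event, the triangle inequality shows that $A_u$ implies $t\le t_n/(1-n^{-1/4})$. By (3.9) and Lemma 3.4, we may therefore intersect $A_u$ with $\mathcal G'=\mathcal G\cap\{|\beta|\le K\}$ at a cost of $o(P(A))$.

By (3.4), on $\mathcal G'$ the event $A_u$ is $\{t\le r\}$, where
$$r=t_n(1+u\cdot\beta)(1-\kappa t_n^2)^{-1/2}$$
is a function of $Y$. Lemma 3.3 gives
$$\log\frac{P(A_u\mid Y)}{P(A\mid Y)}=m\log\frac r{t_n}+O(n|r-t_n|)=W+\zeta,$$
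with $|\zeta|\le C(|u|+t_n)(1+|W|)$. Thus $R_n(u)=E[e^{W+\zeta};\mathcal G'\mid A]+o(1)$.

Set $\zeta=0$ off $\mathcal G'$. We may now replace $\mathcal G'$ by $\{|\beta|\le K\}$, because $P(\mathcal G^c\mid A)\le e^{-cn}$ and $|W|=O(\sqrt n)$ there. ∎

## 4. Proof of Lemma 2.3

In this section $\gamma>\gamma_c$, so $p$ is of order $n$. We write $n^{O(1)}$ for a quantity between $n^{-C}$ and $n^C$.

**Lemma 4.1.** *There is $s_0>0$ such that, uniformly for $0\le s\le s_0$, the mass $Z(s)$ is $n^{O(1)}$ times its value for normal noise, and*
$$\mu_s(B)/Z(s)\le n^CP(\theta\in B^*)^{1/2}+e^{-cn}, \tag{4.1}$$
*where $B^*=\{b/|b|:b\in B,\ 0<|b|\le r_0/2\}$.*

*Proof.* Let $g_s^0(b)=\phi_{\sqrt{|b|^2+s^2}}(1)$. If $\|b\|_\infty\le|b|/3$, then
$$|g_s(b)-g_s^0(b)|\le C\sum_jb_j^4/|b|^5. \tag{4.2}$$
To prove this, use Lindeberg's method and replace the $\xi_j$ by normal variables one at a time. The first three moments agree. At each step, the other summands can be split into two groups, each of variance at least $|b|^2/3$. If the groups have densities $q_1,q_2$, then Lemma 3.2 gives
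$$\|(q_1*q_2)^{(4)}\|_\infty\le\|q_1''\|_\infty\|q_2''\|_1\le C|b|^{-5},$$
and Taylor's formula yields (4.2).

For $\eta\le1/4$, let $\mathcal S=\{b:||b|-\delta^{-1/2}|<\eta\}$ and $I(s)=N\int_{\mathcal S}(g_s^0)^n$. Since $M=M_0$, we have $I(s)\ge N\omega_pM^ne^{-Cns^2-o(n)}$. So by Lemma 3.4, for small $s_0$ the $\mu_s$-mass outside $\mathcal S\cap\{\|b\|_\infty<\eta\}$ is at most $e^{-cn}I(s)$.

On that set, (4.2) gives
$$\bar g_s(b)^n\le Cg_s^0(b)^n\exp\Big(C_1n\sum_jb_j^4/|b|^4\Big),$$
with $C_1$ independent of $\eta$. The event $p/2\le|\Gamma|^2\le2p$ is independent of $\theta$ and has probability at least $1/2$. Therefore
$$\begin{aligned}E\big[e^{2C_1n\sum\theta_j^4};\|\theta\|_\infty\le2\eta\big]&\le2\big(E[e^{C_2G^4/p};G^2\le8\eta^2p]\big)^p\\&\le2\Big(1+\frac{C_2}pE\big[G^4e^{8C_2\eta^2G^2}\big]\Big)^p,\end{aligned}$$
which is bounded if $\eta$ is small. Since $g_s^0$ is radial, polar coordinates and the Cauchy–Schwarz inequality give
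$$\mu_s(B)\le I(s)\big[CP(\theta\in B^*)^{1/2}+e^{-cn}\big].$$

On the other hand, $\sum\theta_j^4\le6/p$ with probability at least $1/2$. So (4.2) and Proposition 3.1 give $Z(s)\ge n^{-C}I(s)$. This proves (4.1) and $Z(s)=n^{O(1)}I(s)$. The latter applies to normal noise as well. ∎

The next lemma passes from the Laplace transform in (3.7) to the probability of $A$. Convexity allows this with only a polynomial loss.

**Lemma 4.2.** *Put $x_n=t_n^2/(1+t_n^2)$. There are $\lambda_n$ with $\lambda_n/n\to\infty$ such that*
$$P(A)\ge n^{-C}e^{\lambda_nx_n}Ee^{-\lambda_n\sigma^2}.$$

*Proof.* With $\mathrm B$ the beta function, define
$$F(x)=\frac{x^{m/2}(1-x)^{p/2}}{\mathrm B(m/2,p/2)},\qquad\lambda(x)=(\log F)'(x)=\frac m{2x}-\frac p{2(1-x)}.$$
Fix a small $x_0>0$ such that for $0<x\le x_0$, the number $\lambda=\lambda(x)$ is of order $n/x$ and exceeds $n/(2s_0^2)$. Concavity of $\log(1-x)$ gives
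$$F(zx)e^{-\lambda zx}\le F(x)e^{-\lambda x}(ze^{1-z})^{m/2}. \tag{4.3}$$
Up to a bounded factor, (4.3) remains true if its left side is divided by $1-zx$, and it can be reversed for $|z-1|\le n^{-1/2}$.

For normal noise, $\sigma^2$ has the beta density $F(x)/[x(1-x)]$. Integrating the preceding bounds gives
$$Ee^{-\lambda\sigma^2}=n^{O(1)}F(x)e^{-\lambda x},\qquad0<x\le x_0. \tag{4.4}$$
By Lemma 4.1 and (3.7), this also holds for $f$. Markov's inequality then yields
$$P(\sigma^2\le x)\le n^CF(x),\qquad0<x\le x_0. \tag{4.5}$$

Take $\lambda_n=\lambda(x_n)$, and write
$$Ee^{-\lambda_n\sigma^2}=\int_0^\infty\lambda_ne^{-\lambda_nx}P(\sigma^2\le x)\,dx.$$
The range $x>x_0$ contributes at most $e^{-cn/x_n}$. This is negligible, because $F(x_n)e^{-\lambda_nx_n}\ge(cx_n)^{m/2}$. By (4.3) and (4.5), the rest of the range $|x/x_n-1|>C_3\sqrt{(\log n)/n}$ is negligible too, if $C_3$ is large. So (4.4) implies that some $x'$ with $|x'/x_n-1|\le C_3\sqrt{(\log n)/n}$ satisfies
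$$P(\sigma^2\le x')\ge n^{-C}F(x').$$
Write $x'=r'^2/(1+r'^2)$. Then $|r'-t_n|\le Ct_n\sqrt{(\log n)/n}$.

Take $\mathcal G$ as in Lemma 3.3 with $u=0$, and put
$$\chi(r)=\log\frac{P(t\le r,\ \mathcal G)}{F(r^2/(1+r^2))}=\log E[H_Y(r);\mathcal G]+\frac n2\log(1+r^2)+\text{const}.$$
By Lemma 3.3, $\chi(r)+Cnr^2$ is convex on $(0,1)$. The same lemma gives $P(t\le r',\mathcal G^c)\le e^{-cn}F(x')$, so $\chi(r')\ge-C\log n$. By (4.5), $\chi(2r'-t_n)\le C\log n$. Hence
$$\chi(t_n)\ge2\chi(r')-\chi(2r'-t_n)-Cn(r'-t_n)^2\ge-C\log n .$$
Together with (4.4), this proves the lemma. ∎

### Proof of Lemma 2.3

(a) The function $\Delta$ is 1-Lipschitz, and $\Delta(\theta)\to0$ in probability by the law of large numbers. Concentration on the sphere gives $P(\Delta(\theta)>\epsilon)\le e^{-c_\epsilon n}$. By (4.1) with $s=0$ and (3.9), $\Delta(\beta/|\beta|)\to0$ conditionally on $A$. Finally, $|\beta|\to\delta^{-1/2}$ by Lemma 2.1.

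(b) On $A$ we have $t\le1$, so $\beta\notin\mathcal C$ implies $2\hat\beta\notin\mathcal C$. By separation, a normal vector centered at $\hat\beta$ then lies outside $\mathcal C/2$ with probability at least $1/2$. With $s^2=n/(2\lambda_n)$, Lemma 4.2 and (3.7) give
$$P(\beta\notin\mathcal C\mid A)\le n^C\frac{E[e^{-\lambda_n\sigma^2};2\hat\beta\notin\mathcal C]}{Ee^{-\lambda_n\sigma^2}}\le2n^C\frac{\mu_s(2b\notin\mathcal C)}{Z(s)} .$$
If $2b\notin\mathcal C$ and $|b|\le r_0/2$, then $r_0b/|b|\notin\mathcal C$. Now apply (4.1). ∎

## 5. Proof of Proposition 3.1

It suffices to treat $s>0$, since both bounds pass to the weak limit. Fix $b\ne0$ and write $g=g_s(b)$. Let $E_b$ be expectation when the rows are iid with law $g^{-1}\phi_s(1-b\cdot\xi)\,dP$. The density of $\mu_s$ at $b$ is $g^nE_bD$.

**Upper bound.** Let $\Sigma=E_bX_1X_1^T$. Then $\operatorname{tr}\Sigma=p+J/g$, where
$$J=\sum_jE[(\xi_j^2-1)\phi_s(1-b\cdot\xi)].$$
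The Cauchy–Binet formula gives $E_bD^2=N^2\det\Sigma$. By the inequality of arithmetic and geometric means,
$$g^nE_bD\le Ng^n\Big(1+\frac{|J|}{pg}\Big)^{p/2}\le N\Big(g+\frac{|J|}{2n}\Big)^n .$$
By (3.2), $g+|J|/n\le Cr/(1+r^2)$ with $r^2=|b|^2+s^2$. This gives the last two terms in $\bar g_s$.

It remains to show that $|J|\le C/|b|$. The $j$th term of $J$ is $E[(\xi_j^2-1)q(1-b_j\xi_j)]$, where $q$ is the density of $\sum_{i\ne j}b_i\xi_i+sG$. Suppose $b_j^2\le|b|^2/2$. Since $E(\xi_j^2-1)=E(\xi_j^3-\xi_j)=0$, Taylor's formula and Lemma 3.2 bound this term by $Cb_j^2/|b|^3$. At most one index has $b_j^2>|b|^2/2$. Its term is at most $\sup_x|x^2-1|f(x)/|b_j|\le C/|b|$. Summing proves the claim.

**Lower bound.** We write $D$ as a product of distances, as in Girko's method of perpendiculars; see [10]. Constants may now depend on $\epsilon$.

Order the coordinates so that $|b_p|=\|b\|_\infty$. For $j<p$, put
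$$\nu_j^2=\sum_{i>j}b_i^2,\qquad e_j=b_j^2/\nu_j^2\le1 .$$
By telescoping,
$$\sum_{j<p}e_j\le2\sum_{j<p}\log(1+e_j)=2\log(|b|^2/b_p^2)\le2\log p. \tag{5.1}$$
Let $x_1,\dots,x_p$ be the columns of $X$. Let $d_j$ be the distance of $x_j$ from the span of $Xb,x_1,\dots,x_{j-1}$, and let $\mathcal F_j$ be the $\sigma$-field generated by these $j$ vectors. Then
$$D=|b_p|^{-1}|Xb|\prod_{j<p}d_j. \tag{5.2}$$

Let $q_j$ be the density of $\sum_{l\ge j}b_l\xi_l$. Given $\mathcal F_j$, the entries of $x_j$ are independent. The $i$th has density
$$x\mapsto f(x)q_{j+1}(z_i-b_jx)/q_j(z_i),\qquad z_i=\sum_{l\ge j}b_lX_{il}. \tag{5.3}$$
Denote its variance by $V(z_i)$. We claim that
$$E_b|V(z_i)-1|\le Ce_j,\qquad E_bX_{ij}^4\le C. \tag{5.4}$$

The second bound holds because $\sum_{l\ne j}b_l\xi_l$ has variance at least $|b|^2/2$, and hence a bounded density. For the first, put $q_\pm=q_{j+1}(z\pm b_j\xi_1)$. Symmetry and the Cauchy–Schwarz inequality give
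$$\begin{aligned}|V(z)-1|\,q_j(z)&\le\big|E[(\xi_1^2-1)q_-]\big|+\big(E[\xi_1q_-]\big)^2/q_j(z)\\&\le\big|E[(\xi_1^2-1)q_-]\big|+E\big[\xi_1^2(\sqrt{q_-}-\sqrt{q_+})^2\big].\end{aligned}$$
In either the $L^1$ or the $L^\infty$ norm, Taylor's formula bounds the right side by
$$Cb_j^2\big(\|q_{j+1}''\|+\|q_{j+1}'^2/q_{j+1}\|\big).$$
By Lemma 3.2, this is at most $Ce_j$ in $L^1$ and at most $Ce_j/\nu_j$ in $L^\infty$.

With $\tilde q$ the density of $\sum_{l<j}b_l\xi_l+sG$, we have
$$E_b|V(z_i)-1|=g^{-1}\int|V(z)-1|\,q_j(z)\,\tilde q(1-z)\,dz .$$
If $\nu_j^2\ge|b|^2/3$, use the $L^\infty$ bound. Otherwise $\sum_{l<j}b_l^2\ge|b|^2-2\nu_j^2\ge|b|^2/3$. Then $\tilde q\le C$, and the $L^1$ bound applies. This proves (5.4).

Choose an $\mathcal F_j$-measurable orthogonal projection $\Pi$ of rank $n_j=n-j-1\ge m$ that annihilates $Xb,x_1,\dots,x_{j-1}$ and $E_b[x_j\mid\mathcal F_j]$. Put $U=|\Pi x_j|^2/n_j$, so that $d_j^2\ge n_jU$. Given $\mathcal F_j$, $U$ is a quadratic form in independent centered variables. Hence
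$$\big|E_b[U\mid\mathcal F_j]-1\big|\le\frac1{n_j}\sum_i|V(z_i)-1|,\qquad\operatorname{Var}_b(U\mid\mathcal F_j)\le\frac C{n_j^2}\sum_iE_b[X_{ij}^4\mid\mathcal F_j].$$
The $z_i$ are iid, so (5.4) yields
$$|E_bU-1|\le Ce_j,\qquad E_b(U-1)^2\le C(e_j+1/n).$$

By Lemma 3.2 and $e_j\le1$, the product of the densities (5.3) satisfies the hypothesis of Lemma 3.1 with $\Lambda=2L$. So $P_b(U\le x)\le(x/c_0)^{n_j/2}$ with $c_0=1/(2eL)$. It follows that $E_b\log_+(c_0/U)\le2/n_j$. For all $U>0$,
$$\log U\ge(U-1)-C(U-1)^2-\log_+(c_0/U).$$
Therefore
$$E_b\log d_j^2\ge\log n_j-C(e_j+1/n).$$

Finally, under $E_b$ the density of $b\cdot X_1$ is $q_1(z)\phi_s(1-z)/g$. It is bounded on $|z|\le1/2$, uniformly in $s$. So $E_b\log|Xb|\ge-C$. Since $\prod_{j<p}n_j\ge N^2/n^2$, (5.1) and (5.2) give
$$E_b\log D\ge\log N-C\log n.$$
Jensen's inequality completes the proof. ∎

## Appendix

**Proof of Proposition 1.1.** The maximizers form a nonempty compact set, as shown after (3.3). For $\tau>0$, put $z=1/\tau$ and $U=z\sum w_j\xi_j$. By symmetry,
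$$\tau^\gamma g(w,\tau)=z^\delta E\phi(z-U)=z^\delta\phi(z)E\big[\cosh(zU)e^{-U^2/2}\big].$$
If $w\ne0$ and $z\le1$, the last expectation is less than 1. So a maximizer at $\gamma>0$ with $w\ne0$ has $0<\tau<1$. For such a profile,
$$\frac d{d\gamma}\log\frac{\tau^\gamma g(w,\tau)}{M_0(\gamma)}=\log\tau+\frac12\log(1-\gamma)<0 .$$
Hence the existence of such a maximizer at $\gamma$ implies $M>M_0$ on all of $[0,\gamma)$. Together with compactness, this proves (a).

The same maximizer satisfies $\tau g=E\phi(z-U)\le c_1:=[\phi(0)+\phi(1)]/2$. So $M(\gamma)\le c_1^\gamma(\sup g)^{1-\gamma}$. As $\gamma\to1$, this bound tends to $c_1$, whereas $M_0(\gamma)\to\phi(0)>c_1$. Thus $\gamma_c<1$.

For (b), note that $M_0(0)=\phi(1)=(2\pi e)^{-1/2}$. If $\gamma_c>0$, then $M(0)>M_0(0)$ by (a). Conversely, suppose $g(w,\tau)>\phi(1)$. By continuity we may assume $\tau>0$, and then $M(\gamma)>M_0(\gamma)$ for small $\gamma$.

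The condition on $zf(z)$ is sufficient because $zf(z)$ is a value of $g$. For the kurtosis condition, take $\tau=(1+\epsilon^2)^{-1/2}$ and $w=(\epsilon\tau,0,\dots)$. Taylor's formula and $\phi^{(4)}(1)=-2\phi(1)$ give
$$g(w,\tau)=\phi(1)\big[1+(3-E\xi_1^4)\epsilon^4/12+O(\epsilon^6)\big].$$
For a normal scale mixture, $\sum w_j\xi_j+\tau G$ is conditionally centered normal, so its density at 1 is at most $\phi(1)$. ∎

**Proof of (1.3).** For the two-component mixture, $\sum w_j\xi_j+\tau G$ has the law of $(U+G)/z$ for some $z>0$. Here $U=\mu\sum v_j\varepsilon_j$ with independent random signs $\varepsilon_j$, the vector $v$ is proportional to $w$, and $|v|\le1$, with equality only if $\tau=0$. Thus $g(w,\tau)\le E\psi(U^2)$, where
$$\psi(r^2)=\max_{z>0}z[\phi(z-r)+\phi(z+r)]/2 .$$
Substituting $z=r+y$ gives $\psi(r^2)=rH(1/r)$, where
$$H(\epsilon)=\max_y(1+\epsilon y)[\phi(y)+\phi(y+2/\epsilon)]/2 .$$
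At $\epsilon=0$, with the second term interpreted as 0, the maximum is unique and nondegenerate. So for small $\epsilon\ge0$ the maximizing $y$ is unique, $H$ is smooth, and $H(0)>0$.

It follows that $\psi(x)$ is increasing and strictly concave for large $x$, and that the intercept of its tangent line tends to infinity. For large $\mu$, therefore, $\psi$ lies strictly below its tangent at $\mu^2$ at every other point of $[0,\infty)$. Since $EU^2\le\mu^2$,
$$g(w,\tau)\le\psi(\mu^2)=z_0f(z_0).$$
Equality requires $U^2=\mu^2$ almost surely. This forces $v=(1,0,\dots)$ and $\tau=0$, and then $w_1=1/z_0$. Theorem 1.1(b) and Corollary 1.1 now give (1.3). ∎
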